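# A short proof of the linearization and asymptotic linearity theorems for survival integrals under left truncation and right censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimation of a counterfactual survival integral from left-truncated right-censored data rests on two theorems of Morenz, Wolock and Carone (2024). One gives the efficient influence function and an exact linearization, and the other gives the large-sample behavior of two cross-fitted estimators. We give short proofs. A single identity, obtained from Fubini's theorem, yields both the linearization and pathwise differentiability. A single closure property of functions of bounded variation yields convergence of the fitted influence function. We also weaken one consistency hypothesis. One clause of the second theorem is false as printed; we give a counterexample and the exact condition that repairs it.

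## 1 Introduction

In a cohort study with delayed entry, people whose event occurs before entry are never seen, and those who enter may leave before their event occurs. When entry, exit and exposure depend on covariates, a causal summary of the event time involves several conditional distributions. Fitting these by machine learning introduces a bias that can be removed with an influence function.

Morenz, Wolock and Carone (2024; henceforth MWC) carry out this program for survival integrals. Their Theorem 1 linearizes the parameter, and their Theorem 2 establishes consistency and asymptotic linearity. The proofs start from a four-part lemma. The first theorem is obtained by differentiating a product integral and then, in a separate calculation, expanding the remainder into twelve pieces. For the second, the error in the fitted influence function is split into eleven terms, each bounded in $L_2$.

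In this work, we shorten both arguments. The influence function contains one Kaplan–Meier residual whose weight is the tail of a signed measure, so Fubini's theorem gives its mean under any sampling law. Taking that law to be the truth gives the linearization, and taking it to be a perturbed law gives the derivative. For the estimators, we observe that the influence function is built from four functions of bounded variation by operations that preserve uniform convergence. Bounded convergence then replaces the eleven estimates.

We work under the hypotheses of MWC, making explicit the regularity that their proofs use informally. There is one exception. Their hypotheses do not imply that the estimating equations-based estimator is asymptotically linear, and we prove a sharp corrected version of that clause.

Several ingredients are borrowed. Remainders written against a ratio of survival functions appear in Westling et al. (2024) and MWC, and come from the Duhamel equation (Gill and Johansen, 1990). Deducing a pathwise derivative from a second-order expansion is a known device (Kennedy, 2022, Section 3.2). Wang, Ying and Xu (2024a,b) use unnormalized estimating functions for truncated data and prove their double robustness, with a different parametrization and reverse-time martingales. Our Lemma 2 is the classical continuity of Stieltjes integration (see Gill, 1989), and the product-rule identity used with it appears in the proof of MWC's Lemma 1(c). The cross-fitting step is standard (Chernozhukov et al., 2018). We prove each of these ingredients in the form needed.

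Section 2 fixes notation and Section 3 states the linearization. Sections 4 and 5 describe the estimators and their properties. Section 6 gives the counterexample, and Section 7 concludes. The proofs are in Part A of the supplementary materials.

## 2 Statistical setup and identification

### 2.1 Notation

A member of the target population has an event time $T>0$, an entry time $W\ge0$, a censoring time $C\ge W$, a binary exposure $A$ and covariates $Z$. We call $X:=(A,Z)$ the stratum. The data are $n$ independent copies of $O:=(Y,\Delta,W,X)\sim P_0$, sampled given $T\ge W$, where $Y:=\min(T,C)$ and $\Delta:=I(T\le C)$. We fix an exposure level $a_0$ and a kernel $\varphi(t,z)$.

For a law $P$ of $O$, let $H$ be the law of $Z$, let $\pi(z):=P(A=a_0\mid Z=z)$, and write $Pf:=\int f\,dP$. Within a stratum, which we suppress, let $G$ be the distribution function of $W$, and set
$$R(u):=P(W\le u\le Y\mid X),\qquad \Lambda(du):=\frac{P(Y\in du,\Delta=1\mid X)}{R(u)},\qquad S:=e^{-\Lambda},\qquad \nu:=\frac SR .$$
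Plain symbols refer to $P$, and the subscript $0$ refers to $P_0$.

As in the proof of MWC's Lemma 1, event-time survival functions are continuous with $S(0)=1$. Entry and censoring times may have atoms. The kernel has locally bounded variation in $t$, and we may take it to be right-continuous.

### 2.2 Identification

Let $\underline\tau_B$ and $\overline\tau_B$ be the endpoints of the support of a variable $B$ in a stratum of the target population (of the sampled population if $B=C$). Put $\overline\tau:=\min(\overline\tau_T,\overline\tau_C)$. MWC assume:

- **(A1)** $\underline\tau_W\le\underline\tau_T$, $\ \overline\tau_W+\alpha\le\overline\tau$ for some $\alpha>0$, and $\varphi$ is constant on $[\overline\tau_C,\infty)$;
- **(A2)** $A=a_0$ has positive probability given $Z$;
- **(B1)** $T$ and $W$ are independent given $X$;
- **(B2)** $T$ and $C$ are independent given $(W,X)$ and $T\ge W$.

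Write $\gamma(x)$, $\gamma(z)$ and $\gamma$ for the $P$-mean of $1/S(W)$ given $X=x$, given $Z=z$, and unconditionally. The parameter that identifies the survival integral is
$$\psi=\Psi(P):=\frac1\gamma\int\mu(z)\gamma(z)\,H(dz),\qquad \mu(z):=\varphi(0,z)+\int_{(0,\infty)}S(u\mid a_0,z)\,\varphi(du,z).$$

Like MWC, we identify $S_0$ with the target survival function up to $\overline\tau$. By (B1)–(B2), a subject sampled at $W=w$ has independent event and censoring times, with survival functions $S_0/S_0(w)$ and, say, $Q_0(\cdot\mid w)$. Hence $P_0$ satisfies
$$\frac1{\nu(u)}=\int I(w\le u)\,Q(u-\mid w)\,\frac{G(dw)}{S(w)}.\tag{1}$$

## 3 Study of the target parameter

Define
$$L(u):=\int_{(u,\infty)}S\,d\varphi,\qquad \gamma_\natural(u):=\int_{[u,\infty)}\frac{dG}S,\qquad \omega:=\frac{I(A=a_0)\gamma(Z)}{\pi(Z)},$$
and, for a function $m$ of time and stratum,
$$\phi_{\rm KM}(m):=-\frac{\Delta\,m(Y)}{R(Y)}+\int_W^Y\frac mR\,d\Lambda .$$
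The influence function of MWC is
$$\phi:=\frac{\omega U+(\mu-\psi)D}\gamma,\qquad U:=I(A=a_0)\,\phi_{\rm KM}(L),\qquad D:=\frac1{S(W)}-\phi_{\rm KM}(\gamma_\natural).$$
With $\rho:=S_0/S$ and $\xi:=(\mu-\psi)/\gamma$, their remainder $\mathcal R(P,P_0)$ is the sum of
$$\begin{aligned}
\mathcal R_1&:=E_0\int\Big(\frac{\omega\nu}{\gamma\nu_0}-\frac{\omega_0}{\gamma_0}\Big)L\,d\rho,\\
\mathcal R_2&:=E_0\Big[\xi\int\gamma_\natural\Big(1-\frac\nu{\nu_0}\Big)d\rho\Big],\\
\mathcal R_3&:=E_0\Big[\xi\Big\{\int\Big(\frac1{S_0}-\frac1S\Big)d(G-G_0)-\int\frac{(S-S_0)^2}{S_0S^2}\,dG\Big\}\Big],\\
\mathcal R_4&:=\frac{\gamma-\gamma_0}{\gamma_0}\big\{E_P[\xi\gamma(X)]-E_0[\xi\gamma_0(X)]\big\}.
\end{aligned}$$
The braces in $\mathcal R_4$ are the telescoped sum of their three subterms. Their main text and appendix disagree on the outer measure in $\mathcal R_2$ and the sign of $\mathcal R_4$; on both points we follow the appendix.

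We read $\nu/\nu_0$ as zero where $R_0=0$, and we consider those $P$ for which the expressions make sense. That is, $\pi>0$; up to $\overline\tau_C$, the functions $S$ and $R$ are positive wherever $S_0$ and $R_0$ respectively are; and the iterated integrals involved converge absolutely.

For differentiability, MWC invoke unspecified conditions that allow differentiation under the integral sign. The following suffices.

- **(M)** $P\phi^2<\infty$, and $E_P[v(Z)S(W)^{-1-2\beta}]<\infty$ for some $\beta\in(0,\frac12)$, where
$$v(z):=1+|\varphi(0,z)|+\int S(u\mid a_0,z)^{1-2\beta}\,|\varphi(du,z)| .$$

The first requirement is necessary for $\phi$ to be an influence function. At $\beta=0$, the second says only that the integrals defining $\Psi(P)$ converge absolutely. No uniform lower bound on $R$, $S$ or $\pi$ is imposed.

**Theorem 1.** *Let $P_0$ satisfy (A1)–(A2) and (B1)–(B2).*

*(i) For each $P$ as above, $P\phi=0$ and*
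$$\Psi(P)-\Psi(P_0)=(P-P_0)\phi+\mathcal R(P,P_0).$$

*(ii) At each $P$ satisfying (A1)–(A2), (B1)–(B2) and (M), the parameter $\Psi$ is pathwise differentiable in the nonparametric model, with efficient influence function $\phi$.*

Differentiability is meant relative to the full tangent space $L_2^0(P)$, in the sense of van der Vaart (1998, Section 25.3). We obtain the derivative $P(\phi h)$ along every path $dP_\epsilon=(1+\epsilon h_\epsilon)\,dP$ with $h_\epsilon\to h$ in $L_2(P)$ and $\epsilon\|h_\epsilon\|_\infty^2\to0$. MWC likewise use bounded paths. Some restriction is unavoidable: mass $|\epsilon|^3$ on a new stratum with $\gamma(x)=\epsilon^{-4}$ has score zero but can move $\Psi$ by a constant.

Continuity of $S$ is also needed for MWC's formula. With complete data, $T$ uniform on $\{1,3\}$ and $\varphi(t)=I(t\ge2)$, the formula gives half the true influence function.

## 4 Estimation procedure

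A nuisance vector $\eta=(H,\pi,G,Q,S)$ determines $\nu$ through (1), and hence $R=S/\nu$ and all the quantities above. Split the sample into a fixed number $K$ of folds, with sizes $n_k\sim n/K$. Let $\mathbb P_k$ be the average over fold $k$, and let $\eta_{k,n}$ be fitted on the other folds. The subscript $k,n$ marks quantities computed from $\eta_{k,n}$, so that $\psi_{k,n}$ is the plug-in estimator.

The one-step and estimating equations-based estimators, $\psi_n^*$ and $\psi_n^{**}$, are the averages over $k$ of
$$\psi^*_{k,n}:=\psi_{k,n}+\mathbb P_k\phi_{k,n},\qquad \psi^{**}_{k,n}:=\frac{\mathbb P_k(\omega_{k,n}U_{k,n}+\mu_{k,n}D_{k,n})}{\mathbb P_kD_{k,n}} .$$
It follows from these definitions that
$$\gamma_{k,n}(\psi^*_{k,n}-\psi_{k,n})=(\psi^{**}_{k,n}-\psi_{k,n})\,\mathbb P_kD_{k,n}.\tag{2}$$

## 5 Large-sample inferential results

Let $\eta_\infty=(H_0,\pi_\infty,G_\infty,Q_\infty,S_\infty)$ be the limit of the fits. The conditions of MWC concern six quantities:

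- (a) $\gamma(a_0,Z)/\{\gamma\,\pi(Z)\}$;
- (b) $L/S$ on $[0,\overline\tau]$, in the stratum $(a_0,Z)$;
- (c) $\nu$ on $[0,\overline\tau]$;
- (d) $\gamma_\natural/(\gamma S)$ on $[\underline\tau_T,\overline\tau_W]$;
- (e) $1/S$ on $[\underline\tau_W,\overline\tau_W]$;
- (f) $G$ on $[\underline\tau_W,\overline\tau]$.

For every $k$, the conditions read as follows.

- **(C1)** For each of (a)–(f), the squared supremum distance between its values at $\eta_{k,n}$ and $\eta_\infty$ has $P_0$-mean $o_P(1)$.
- **(C2)** With probability tending to one, (a)–(e) are bounded by a constant $\kappa$ at both $\eta_{k,n}$ and $\eta_\infty$. So are $|\varphi|$ and the total variation of $\varphi(\cdot,z)$.
- **(C3)** (a) $S_\infty=S_0$ and $G_\infty=G_0$; (b) $\pi_\infty=\pi_0$; (c) $Q_\infty=Q_0$.
- **(C4)** $\mathcal R(\eta_{k,n},\eta_0)=o_P(n^{-1/2})$.

We read these as MWC's proof does. The bounds hold in all strata, and the equalities are between functions on $[0,\overline\tau]$. Fitted and limiting entry distributions are carried by $[\underline\tau_W,\overline\tau_W]$, as in their bound on the eleventh term.

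MWC also assume that $\pi_{k,n}$ and $H_{k,n}$ converge, without naming a mode, and their proof uses the resulting convergence of $\gamma_{k,n}$ and $\psi_{k,n}$. We take the assumption to mean
$$E_0|\pi_{k,n}-\pi_\infty|=o_P(1),\qquad \int\mu_{k,n}(z)^j\,\gamma_{k,n}(z)\,(H_{k,n}-H_0)(dz)=o_P(1)\quad(j=0,1).\tag{3}$$
These are the only two integrals through which $H_{k,n}$ enters the estimators.

**Theorem 2.** *In the setting above, suppose that (C1)–(C2) hold.*

*(i) Under (C3a)–(C3b), $\psi_n^*$ is consistent for $\psi_0$.*

*(ii) Under (C3a), $\psi_n^{**}$ is consistent for $\psi_0$. In fact $S_\infty=S_0$ suffices, and (3) is not needed.*

*(iii) Under (C3)–(C4),*
$$\psi_n^*=\psi_0+\frac1n\sum_{i=1}^n\phi_0(O_i)+o_P(n^{-1/2}),$$
*so that $n^{1/2}(\psi_n^*-\psi_0)$ is asymptotically normal with mean zero and variance $P_0\phi_0^2<\infty$. Moreover, with $r_{k,n}:=(\psi_0-\psi_{k,n})(\gamma_{k,n}-P_0D_{k,n})$,*
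$$\psi^{**}_{k,n}-\psi^*_{k,n}=\{\gamma_0^{-1}+o_P(1)\}\,r_{k,n}+o_P(n^{-1/2}).\tag{4}$$
*The two estimators therefore agree to order $o_P(n^{-1/2})$ in every fold if and only if*
$$\max_k|r_{k,n}|=o_P(n^{-1/2}),\tag{C5}$$
*in which case $\psi_n^{**}$ has the same expansion and limit law as $\psi_n^*$.*

MWC state the last conclusion without (C5). Their proof asserts that $\mathbb P_kD_{k,n}=\gamma_{k,n}+O_P(n^{-1/2})$, which does not follow from (C1)–(C4). That assertion implies (C5), so Theorem 2 covers every case in which their argument applies. Condition (C5) also holds when both factors of $r_{k,n}$ are $o_P(n^{-1/4})$.

## 6 Revisiting the estimating equations-based estimator

Condition (C5) cannot be omitted. Take a single stratum, with $A=a_0$, $T$ standard exponential, $C=3$, $G_0$ uniform on $\{0,2\}$ and $\varphi(t)=I(t\ge1)$. Let every nuisance be known, except that
$$S_{k,n}(u)=e^{-(1+\epsilon)u},\qquad \epsilon=n^{-1/8}.$$
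The identification conditions, (C1)–(C3) and (3) all hold.

With one stratum, $\xi=0$, so $\mathcal R_2=\mathcal R_3=\mathcal R_4=0$. Also $\omega/\gamma=\omega_0/\gamma_0=1$, $\nu=\nu_0=2$ on $[0,2)$, and $L=0$ on $[1,\infty)$, so $\mathcal R_1=0$. Thus (C4) holds, even term by term.

Here $\rho(u)=e^{\epsilon u}$ on $[0,3]$, while $\gamma_\natural$ equals $\frac12e^{2+2\epsilon}$ on $(0,2]$ and vanishes afterwards. Lemma 1(a) below gives
$$r_{k,n}=e^{-1}(1-e^{-\epsilon})\cdot\tfrac12e^{2+2\epsilon}(e^{2\epsilon}-1)\sim e\,n^{-1/4}.$$
By (4), $n^{1/2}(\psi_n^{**}-\psi_0)\to\infty$ in probability, although $\psi_n^*$ is efficient.

## 7 Concluding remarks

Lemma 1 shows that the bias of the unnormalized estimating function is a single integral against $d(S_0/S)$. This explains why $\psi_n^{**}$ remains consistent when the entry distribution is misspecified, in agreement with the findings of Wang, Ying and Xu (2024b) for their estimator. We have not revisited MWC's extensions to uniform inference and nonlinear functionals.

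## References

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). *Scandinavian Journal of Statistics* 16, 97–128.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics* 18, 1501–1555.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Morenz, E. R., Wolock, C. J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

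Wang, Y., Ying, A. and Xu, R. (2024a). Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika* 111, 789–808.

Wang, Y., Ying, A. and Xu, R. (2024b). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *Journal of the American Statistical Association* 119, 1541–1553.

## Supplementary materials

## Part A: proofs of theorems

We begin with two lemmas. Time integrals run over $\{S>0\}$. Nothing is lost, because (A1) and the positivity requirements of Section 3 make $R_0$, $dG_0$ and $S_0\,d\varphi$ vanish wherever $SS_0=0$. On $\{S>0\}$, the ratio $\rho$ is continuous with $\rho(0)=1$. It satisfies $d\rho=\rho\,d(\Lambda-\Lambda_0)$ until $S_0$ vanishes, and is zero afterwards.

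Put
$$m:=\omega L-(\mu-\psi)\gamma_\natural,\qquad \tilde m:=\omega_0L-(\mu-\psi)\gamma_{0,\natural},\qquad B:=E_0\int\Big(m\frac\nu{\nu_0}-\tilde m\Big)d\rho .$$

**Lemma 1.** *For a function $f$ and a signed measure $\sigma$, provided the integrals converge absolutely:*

*(a) $E_0\{\phi_{\rm KM}(f)\mid X\}=\int f\,(\nu/\nu_0)\,d\rho$;*

*(b) $\int\sigma([u,\infty))\,\rho(du)=\int(\rho-1)\,d\sigma$;*

*(c) $\gamma\,P_0\phi=\gamma_0(\psi_0-\psi)+B$.*

*Proof.* By the definitions of $R_0$ and $\Lambda_0$, the left side of (a) is $\int f\,(R_0/R)\,d(\Lambda-\Lambda_0)$, and $R_0/R=\rho\,\nu/\nu_0$. Part (b) is Fubini's theorem.

For (c), apply (b) to $S\,d\varphi$ in the stratum $(a_0,Z)$, and to $dG_0/S_0$:
$$\int L\,d\rho=\mu_0-\mu,\qquad \int\gamma_{0,\natural}\,d\rho=E_0\Big\{\frac1{S(W)}\,\Big|\,X\Big\}-\gamma_0(X).\tag{5}$$
Since $\gamma\phi=(\mu-\psi)/S(W)+\phi_{\rm KM}(m)$, part (a) and (5) give
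$$\gamma P_0\phi-B=E_0\Big[\frac{\mu-\psi}{S(W)}+\int\tilde m\,d\rho\Big]=E_0\big[\omega_0(\mu_0-\mu)+\gamma_0(X)(\mu-\psi)\big].$$
Both $\omega_0$ and $\gamma_0(X)$ have conditional mean $\gamma_0(Z)$ given $Z$. The right side is therefore $E_0[\gamma_0(Z)(\mu_0-\psi)]=\gamma_0(\psi_0-\psi)$. ∎

This proof uses no independence property of $P_0$, and it applies equally when the plain symbols come from a nuisance vector $\eta$.

Let $\|f\|_v$ be the supremum norm of $f$ plus its total variation. For random functions on a possibly random interval, write $f_n\rightrightarrows f$ if $\|f_n-f\|_\infty\to0$ in probability and $\|f_n\|_v$ and $\|f\|_v$ are bounded by a nonrandom constant. Write $\int_u$ for the integral from $u$ to the right endpoint.

**Lemma 2.** *If $f_n\rightrightarrows f$ and $g_n\rightrightarrows g$, then $f_ng_n\rightrightarrows fg$. If also $f_n,f$ are continuous or $g_n,g$ are continuous, then $\int_uf_n\,dg_n\rightrightarrows\int_uf\,dg$ as functions of $u$.*

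*Proof.* The norm bounds follow from $\|fg\|_v\le\|f\|_v\|g\|_v$ and $\|\int_\cdot f\,dg\|_v\le2\|f\|_\infty\|g\|_v$. Uniform convergence of the products is immediate. For the integrals, write the difference as $\int_u(f_n-f)\,dg_n+\int_uf\,d(g_n-g)$ and integrate the second term by parts. The result is at most $\|f_n-f\|_\infty\|g_n\|_v+2\|f\|_v\|g_n-g\|_\infty$ in absolute value. ∎

### Proof of Theorem 1

**Part (i).** Under $P$, the residual $\phi_{\rm KM}(m)$ has mean zero by the definition of $\Lambda$, and $(\mu-\psi)/S(W)$ has mean zero by the definition of $\psi$. So $P\phi=0$, and Lemma 1(c) gives
$$\psi-\psi_0-(P-P_0)\phi=\frac B\gamma+\Big(1-\frac{\gamma_0}\gamma\Big)(\psi-\psi_0).\tag{6}$$

It remains to recognize the right side as $\mathcal R$. The braces in $\mathcal R_3$ equal $\int(\rho-1)(dG_0/S_0-dG/S)$, which is $\int(\gamma_{0,\natural}-\gamma_\natural)\,d\rho$ by Lemma 1(b). Put $b:=1/\gamma_0-1/\gamma$. Then (5) and $E_P[\xi\gamma(X)]=0$ give
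$$\mathcal R_1+\mathcal R_2+\mathcal R_3=\frac B\gamma-b\,E_0[\omega_0(\mu_0-\mu)],\qquad \mathcal R_4=b\,E_0[\omega_0(\psi-\mu)].$$
Their sum is $B/\gamma+b\gamma_0(\psi-\psi_0)$, as in (6).

**Part (ii).** Let $dP'=(1+g)\,dP$, where $Pg=0$ and $t:=\|g\|_\infty$ is small. We apply Lemma 1 with $P'$ in place of $P_0$, and show that $B=O(t^2)$. Primes mark quantities under $P'$, and constants depend only on $P$, $\varphi$ and $\beta$.

Conditional laws under $P'$ have densities $1+O(t)$, uniformly, relative to those under $P$. Hence $\pi'/\pi$, $R'/R$, $dG'/dG$ and $d\Lambda'/d\Lambda$ are all $1+O(t)$. In particular $S'$ and $R'$ have the same zeros as $S$ and $R$, and $|\log\rho|\le ct\Lambda$ for a constant $c$. When $ct\le\beta$, convexity gives
$$|\rho^{\pm1}-1|\le e^{ct\Lambda}-1\le(ct/\beta)\,S^{-\beta}.$$
Let $\Omega:=I(A=a_0)\,E_P\{S(W)^{-1-\beta}\mid Z\}/\pi(Z)$, so that $\Omega\ge\omega$. Since $\nu/\nu'=R'/(R\rho)$ and $S'=S\rho$,
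$$\Big|\frac\nu{\nu'}-1\Big|\lesssim tS^{-\beta},\qquad \Big|\frac{dG'}{S'}-\frac{dG}S\Big|\lesssim tS^{-1-\beta}\,dG,\qquad |\omega'-\omega|\lesssim t\,\Omega,\qquad |\gamma'-\gamma|\lesssim t .$$
As $S$ is nonincreasing and $|\mu-\psi|\lesssim v(Z)$, it follows that
$$\Big|m\frac\nu{\nu'}-\tilde m\Big|(u)\lesssim t\int_{[u,\infty)}\big\{\Omega\,S^{1-\beta}\,|d\varphi|+v(Z)\,S^{-1-\beta}\,dG\big\}.$$
Also $\int_0^s|d\rho|\lesssim t\int_0^se^{\beta\Lambda}\,d\Lambda\lesssim t\,S(s)^{-\beta}$. Fubini's theorem and (M) now give
$$|B|\lesssim t^2\,E_P\big[v(Z)\{\Omega+S(W)^{-1-2\beta}\}\big]\le2t^2\,E_P\big[v(Z)S(W)^{-1-2\beta}\big]\lesssim t^2 .$$
The same bounds without the factors $t$, together with $\Lambda\lesssim S^{-\beta}$, verify the absolute convergence required in Lemma 1.

Lemma 1(c) reads $\gamma'\{\Psi(P')-\Psi(P)\}=\gamma P(\phi g)-B$. Therefore
$$\Psi(P')-\Psi(P)=P(\phi g)+O(\|g\|_\infty^2).$$
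Taking $g=\epsilon h_\epsilon$ gives the derivative $P(\phi h)$ along the paths of Section 3. These paths are differentiable in quadratic mean with score $h$, because $\{(1+\epsilon h_\epsilon)^{1/2}-1\}/\epsilon\to h/2$ in $L_2(P)$. Every $h\in L_2^0(P)$ occurs: truncate $h$ at $\pm|\epsilon|^{-1/3}$ and center it. Since $\phi\in L_2^0(P)$, it is the efficient influence function. ∎

### Proof of Theorem 2

Fix $k$ and drop it from the nuisance quantities. Let $O\sim P_0$ be independent of the training sample. Limits are in probability under the joint law of the data and $O$.

Replacing $\eta_n$ by $\eta_\infty$ on a training event of vanishing probability, we may assume that the bounds in (C2) always hold. By (C2e), $\gamma_n(x)$, $\gamma_n(z)$ and $\gamma_n$ lie in $[1,\kappa]$. Then (C2a) gives $1/\pi_n\le\kappa^2$, so $\omega_n\le\kappa^3$.

**Convergence of the fitted functions.** Let $\bar\varphi:=\varphi+L/S$, so that $\bar\varphi(u)$ is the mean of $\varphi(T)$ given $T>u$ under $S$. Since $d(1/S)=d\Lambda/S$ and $dL=-S\,d\varphi$, the product rule gives $d\bar\varphi=(L/S)\,d\Lambda$. Thus $\bar\varphi$ is continuous, and
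$$\begin{aligned}
U&=I(A=a_0)\Big[\Delta\,\nu(Y)\{\varphi(Y)-\bar\varphi(Y)\}+\int_W^Y\nu\,d\bar\varphi\Big],\\
D&=\frac1{S(W)}+\frac{\Delta\,\nu(Y)\gamma_\natural(Y)}{S(Y)}-\int_W^Y\nu\gamma_\natural\,d(1/S).
\end{aligned}\tag{7}$$

We claim that $1/S_n\rightrightarrows1/S_\infty$ and $G_n\rightrightarrows G_\infty$ on $[\underline\tau_W,\overline\tau_W]$. We also claim that $\nu_n\rightrightarrows\nu_\infty$ and, in the stratum $(a_0,Z)$, $\bar\varphi_n\rightrightarrows\bar\varphi_\infty$ on $\{u\le\overline\tau:S_0(u)>0\}$. The latter interval contains $[W,Y]$ almost surely. Uniform convergence is (C1b,c,e,f), and the norms are bounded as follows.

- The functions $1/S$ and $G$ are monotone and bounded.
- If $\varphi$ is monotone, so is its conditional mean $\bar\varphi$, and with no larger oscillation. The Jordan decomposition then gives $\|\bar\varphi\|_v\le\|\varphi\|_v$ in general.
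- In (1), each function $u\mapsto I(w\le u)Q(u-\mid w)$ has variation at most $2$, so $1/\nu$ has variation at most $2\kappa$. Since $\nu\le\kappa$, the variation of $\nu$ is at most $2\kappa^3$.

Lemma 2 gives $\gamma_{n,\natural}\rightrightarrows\gamma_{\infty,\natural}$ on $[\underline\tau_W,\overline\tau_W]$, and both functions vanish to the right of this interval. Apply the lemma again to (7), and note that $\mu=\bar\varphi(0)$ and $\gamma(X)=\gamma_\natural(\underline\tau_W)$. We obtain
$$\big(U_n,\,D_n,\,\mu_n(Z),\,\gamma_n(X)\big)\longrightarrow\big(U_\infty,\,D_\infty,\,\mu_\infty(Z),\,\gamma_\infty(X)\big).\tag{8}$$
All these variables are uniformly bounded, so the convergence also holds in $L_2$.

For any $f_n$ determined by the training sample, conditioning on that sample gives
$$E\big[\{(\mathbb P_k-P_0)f_n\}^2\big]\le E\{f_n(O)^2\}/n_k .\tag{9}$$

**Part (ii).** If $S_\infty=S_0$, then $\mu_\infty=\mu_0$, and Lemma 1(a) gives $E_0(U_\infty\mid X)=0$ and $E_0(D_\infty\mid X)=\gamma_0(X)$. By (8) and (9), $\mathbb P_kD_n\to\gamma_0\ge1$. Since $\omega_n$ is a bounded function of $X$, they also give
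$$\begin{aligned}
(\psi^{**}_{k,n}-\psi_0)\,\mathbb P_kD_n&=\mathbb P_k\{\omega_nU_n+(\mu_n-\psi_0)D_n\}\\
&=P_0\{\omega_nU_\infty+(\mu_0-\psi_0)D_\infty\}+o_P(1)=o_P(1).
\end{aligned}$$

**Part (i).** Under (C3a)–(C3b), it follows from (3) and (8) that
$$|\gamma_n(Z)-\gamma_0(Z)|\le\kappa\,|\pi_n(Z)-\pi_0(Z)|+E_0\big\{|\gamma_n(X)-\gamma_0(X)|\,\big|\,Z\big\}\longrightarrow0 .$$
Bounded convergence and (3) then give $\gamma_n\to\gamma_0$ and $\psi_n\to\psi_0$. By (2) and part (ii), $\psi^*_{k,n}\to\psi_0$.

**Part (iii).** Under (C3), formula (1) gives $\nu_\infty=\nu_0$. The limits just established show that $\phi_n(O)\to\phi_0(O)$ boundedly, and hence in $L_2$.

Lemma 1 applies to $\eta_n$. Indeed, absolute convergence follows from (C2) and Fubini's theorem, because $\int_0^sd\Lambda/S\le1/S(s)$ and $\int_0^s|d\rho|\le2/S(s)$. As in Theorem 1(i), $\psi_n-\psi_0+P_0\phi_n=\mathcal R(\eta_n,\eta_0)$, and so
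$$\psi^*_{k,n}-\psi_0=\mathbb P_k\phi_0+(\mathbb P_k-P_0)(\phi_n-\phi_0)+\mathcal R(\eta_n,\eta_0).$$
The last two terms are $o_P(n^{-1/2})$ by (9) and (C4). Since $\mathbb P_k\phi_0=O_P(n^{-1/2})$ and $n_k/n\to1/K$, averaging over folds gives the expansion of $\psi_n^*$. The central limit theorem applies because $\phi_0$ is bounded.

Finally, (2) and (9) give
$$\begin{aligned}
(\psi^{**}_{k,n}-\psi^*_{k,n})\,\mathbb P_kD_n&=(\psi^*_{k,n}-\psi_n)(\gamma_n-\mathbb P_kD_n)\\
&=\{\psi_0-\psi_n+O_P(n^{-1/2})\}\,\{\gamma_n-P_0D_n+O_P(n^{-1/2})\}.
\end{aligned}$$
Both $\psi_0-\psi_n$ and $\gamma_n-P_0D_n$ are $o_P(1)$, so the product is $r_{k,n}+o_P(n^{-1/2})$. Dividing by $\mathbb P_kD_n\to\gamma_0$ proves (4). ∎
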